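# A SHORT PROOF OF GENERIC WELL-POSEDNESS FOR PERTURBED FARTHEST POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Z$ be a nonempty, closed, relatively weakly compact set in a real Banach space $X$, let $J:Z\to\mathbb R$ be upper semicontinuous and bounded above, and let $p\ge1$. Suppose that $X$ is Kadec with respect to $Z$, where weak limits outside $Z$ are taken into account. By a theorem of Peng, Li and Yao, the points $x$ for which maximizing $\|x-z\|^p+J(z)$ over $Z$ is generalized well-posed form a dense $G_\delta$-set. The same holds for well-posedness if, in addition, $p>1$ and $X$ is $J$-strictly convex with respect to $Z$. We derive both assertions from one elementary iteration, without any factorization or differentiability theorem.

*Key words and phrases*: Farthest points, perturbed optimization, well-posedness, Kadec property.

## 1. INTRODUCTION

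Consider a real Banach space $X$, a nonempty bounded closed set $Z\subseteq X$, an upper semicontinuous function $J:Z\to\mathbb R$ that is bounded above, and an exponent $p\ge1$. For $x\in X$, we write $\max_J(x,Z)$ for the problem of attaining the supremum

$$f(x):=\sup_{z\in Z}\{\|x-z\|^p+J(z)\}. \tag{1.1}$$

A sequence $\{z_n\}\subseteq Z$ is *maximizing* for this problem if $\|x-z_n\|^p+J(z_n)\to f(x)$. The problem is *generalized well-posed* if every maximizing sequence has a norm convergent subsequence. It is *well-posed* if there is exactly one solution and all maximizing sequences converge to it.

For $J\equiv0$, the solutions are the farthest points of $Z$ from $x$. Their existence for a dense set of points $x$ was studied by Edelstein [6] and Asplund [1] under convexity assumptions on the norm, and by Lau [8] for weakly compact sets. Perturbed versions with $p=1$ are due to Baranger [3], Cobzaş [5] and Augé [2]. For $p>1$, Bidaut [4] obtained generic well-posedness in reflexive, strictly convex Kadec spaces.

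Peng, Li and Yao [9, Theorem 3.1] replaced the reflexivity of $X$ by the relative weak compactness of $Z$, and imposed the two geometric conditions only with respect to $Z$. Theirs is the only earlier proof in this generality that we know. It begins with local estimates for the $p$-th root of $f$. It then passes to a reflexive space by the Davis–Figiel–Johnson–Pełczyński factorization, applies Preiss's theorem on the Fréchet differentiability of Lipschitz functions, and computes the norm of the resulting derivative.

Our aim is to prove their theorem without any of these steps. From a point $x_n$ we choose an almost optimal $z_n$ and move a distance $2^{-n}$ directly away from it. Adding up the resulting increments of $f$ shows that a single functional asymptotically norms the vectors $x_n-z_n$. Under the hypotheses of the theorem, this forces $\{z_n\}$ to have a convergent subsequence, *however the $z_n$ were chosen*. But if the sets of approximate solutions were uniformly noncompact throughout a ball, we could choose the $z_n$ uniformly separated. The same iteration gives uniqueness. The argument also shows that the two sets in the theorem are themselves $G_\delta$-sets, whereas the proof in [9] exhibits a dense $G_\delta$-set inside them.

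Several ingredients are classical. Moving away from almost farthest points is an idea that we attribute to Edelstein [6]. Lau [8] combined such a move with a subgradient of the farthest distance function; see also [2, Lemma 2.1]. Isolating the first term of a geometrically weighted series is familiar from proofs of James's theorem and Simons's inequality [10]. The description of well-posedness by the size of the sets of approximate solutions is due to Furi and Vignoli [7]. Our contribution is Lemma 3.2 and its application to separated sequences.

## 2. PRELIMINARIES

We exclude the trivial case $X=\{0\}$. The pairing of $X^*$ with $X$ is written $\langle\cdot,\cdot\rangle$, and $\mathbf B(x,r)$ and $\mathbf U(x,r)$ are the closed and open balls with center $x$ and radius $r$. Topological terms refer to the norm unless stated otherwise.

**Definition 2.1.** The space $X$ is called

**(i)** *Kadec with respect to (w.r.t.) $Z$* if $\|z_n-z\|\to0$ whenever $\{z_n\}\subseteq Z$ converges weakly to $z\in X$ and $\|x-z_n\|\to\|x-z\|$ for some $x\in X$;

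**(ii)** *$J$-strictly convex w.r.t. $Z$* if two points $z,z'\in Z$ coincide whenever $J(z)=J(z')$ and, for some $x\in X$,
$$\|x-z\|=\|x-z'\|=\tfrac12\|(x-z)+(x-z')\|.$$

Every (sequentially) Kadec space satisfies (i), and every strictly convex space satisfies (ii).

Item (i) needs a comment. As printed, [9, Definition 2.1(v)] considers only weak limits $z\in Z$. However, the proof in [9] applies the property, just after (3.68), to a weak limit not yet known to lie in $Z$. Thus (i) is the hypothesis actually used there. The two versions agree if $Z$ is weakly closed. In general, the printed version would make the theorem false, as the next example shows.

**Example 2.1.** Let $X=c_0$ with unit vectors $e_n$, let $Z=\{e_n:n\ge2\}$, and let $J(e_n)=-1/n$. The set $Z$ is closed and relatively weakly compact. The function $J$ is continuous and injective, so (ii) holds. A sequence in $Z$ converging weakly to a point *of $Z$* is eventually constant, so the printed Kadec condition holds too. Yet for every $x\in\mathbf U(3e_1,1)$ we have $\|x-e_n\|=|x(1)|$ for all $n\ge2$. Hence $\{e_n\}$ is a maximizing sequence with no convergent subsequence.

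Apart from the Hahn–Banach and Baire theorems, we need only the following two textbook facts.

**Proposition 2.1** (Banach–Alaoglu). *The closed unit ball of $X^*$ is weak\* compact.*

**Proposition 2.2** (Eberlein–Šmulian). *Every sequence in a relatively weakly compact subset of $X$ has a subsequence converging weakly to a point of $X$.*

## 3. GENERIC WELL-POSEDNESS RESULTS

Throughout this section, $Z$, $J$ and $p$ are as in the first paragraph of the Introduction. For $x\in X$, $z\in Z$ and $\delta>0$, put

$$e(x,z)=f(x)-\|x-z\|^p-J(z),\qquad M(x,\delta)=\{z\in Z:e(x,z)<\delta\}.$$

Each set $M(x,\delta)$ is nonempty. Since $Z$ is bounded, the functions $\|\cdot-z\|^p+J(z)$, $z\in Z$, have a common Lipschitz constant on each bounded set. Hence $f$ is continuous and

$$\lim_{y\to x}\ \sup_{z\in Z}|e(y,z)-e(x,z)|=0. \tag{3.1}$$

Since $Z$ is closed and $J$ is upper semicontinuous, every cluster point of a maximizing sequence is a solution.

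For $\varepsilon>0$, define

$$\begin{aligned}
G_\varepsilon&=\{x\in X:\text{some }M(x,\delta)\text{ is covered by finitely many open balls of radius }\varepsilon\},\\
H_\varepsilon&=\{x\in X:\text{some }M(x,\delta)\text{ is contained in one open ball of radius }\varepsilon\}.
\end{aligned}$$

The first lemma is a form of the criteria in [7].

**Lemma 3.1.** *The sets $G_\varepsilon$ and $H_\varepsilon$ are open. The problem $\max_J(x,Z)$ is generalized well-posed if and only if $x\in\bigcap_{k\ge1}G_{1/k}$, and it is well-posed if and only if $x\in\bigcap_{k\ge1}H_{1/k}$.*

*Proof.* By (3.1), $M(y,\delta/2)\subseteq M(x,\delta)$ for all $y$ near $x$. This gives openness.

Each $M(x,\delta)$ contains all solutions and a tail of every maximizing sequence. So if $x\in\bigcap_kG_{1/k}$, every maximizing sequence is totally bounded and therefore has a convergent subsequence. If $x\in\bigcap_kH_{1/k}$, there is at most one solution, and every maximizing sequence is Cauchy and therefore converges to a solution.

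Conversely, if $x\notin G_\varepsilon$, we can successively pick $z_n\in M(x,1/n)$ outside $\bigcup_{i<n}\mathbf U(z_i,\varepsilon)$. This maximizing sequence has no convergent subsequence. If $x\notin H_\varepsilon$, we can pick $z_n\in M(x,1/n)$ outside $\mathbf U(z_{n-1},\varepsilon)$, which gives a divergent maximizing sequence. ∎

The next lemma is the main step. It requires neither weak compactness nor any geometric property of the norm.

**Lemma 3.2.** *Suppose that points $x_n\in X$, $z_n\in Z$ and unit vectors $h_n\in X$ satisfy, for all $n\ge N$,*

$$z_n\in M(x_n,4^{-n}),\qquad x_n-z_n=\|x_n-z_n\|\,h_n,\qquad x_{n+1}=x_n+2^{-n}h_n. \tag{3.2}$$

*Then $\{x_n\}$ has a limit $x$, the sequence $\{z_n\}$ is maximizing for $\max_J(x,Z)$, and there is $x^*\in X^*$ with $\|x^*\|\le1$ such that*

$$\|x-z_n\|-\langle x^*,x-z_n\rangle\to0. \tag{3.3}$$

*If $p>1$, then $\{\|x-z_n\|\}$ converges.*

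*Proof.* The limit $x$ exists because $\sum2^{-n}<\infty$, and $e(x,z_n)\to0$ by (3.1). Put

$$r_n=\|x_n-z_n\|,\qquad L_n=p\,r_n^{p-1},\qquad L=\liminf_{n\to\infty}L_n,$$

where $L_n=1$ if $p=1$. The sequences $\{r_n\}$ and $\{L_n\}$ are bounded.

Choose $x_n^*\in X^*$ with $\|x_n^*\|=\langle x_n^*,h_n\rangle=1$. For every $y\in X$, the convexity of $t\mapsto t^p$ gives

$$\|y-z_n\|^p-r_n^p\ \ge\ L_n(\|y-z_n\|-r_n)\ \ge\ L_n\langle x_n^*,y-x_n\rangle.$$

Since $z_n\in M(x_n,4^{-n})$, it follows that

$$f(y)-f(x_n)\ge L_n\langle x_n^*,y-x_n\rangle-4^{-n}\quad\text{for each }y\in X. \tag{3.4}$$

Take a subsequence with $L_{n_k}\to L$. By Proposition 2.1, $\{x_{n_k}^*\}$ has a weak\* cluster point $x^*$ with $\|x^*\|\le1$. As $x_n\to x$ in norm and $f$ is continuous, (3.4) yields

$$f(y)-f(x)\ge L\langle x^*,y-x\rangle\quad\text{for each }y\in X. \tag{3.5}$$

Now fix $m\ge N$. Sum (3.4), with $y=x_{n+1}$, over $n\ge m$, and then apply (3.5) with $y=x_m$:

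$$\sum_{n\ge m}(2^{-n}L_n-4^{-n})\ \le\ f(x)-f(x_m)\ \le\ L\sum_{n\ge m}2^{-n}\langle x^*,h_n\rangle. \tag{3.6}$$

Let $\ell_m=\inf_{n>m}L_n$, so that $\ell_m\to L$. Because $\sum_{n>m}2^{-n}=2^{-m}$, the left side of (3.6) is at least $2^{-m}(L_m+\ell_m-2^{1-m})$, and the right side is at most $2^{-m}(L\langle x^*,h_m\rangle+L)$. Therefore

$$L_m+(\ell_m-L-2^{1-m})\ \le\ L\langle x^*,h_m\rangle\ \le\ L.$$

The term in parentheses tends to $0$, and $\liminf_m L_m=L$. Consequently,

$$L_m\to L\qquad\text{and}\qquad L\langle x^*,h_m\rangle\to L.$$

If $L>0$, then $\langle x^*,h_n\rangle\to1$. If $L=0$, then $p>1$ and $r_n\to0$. In either case,

$$\|x_n-z_n\|-\langle x^*,x_n-z_n\rangle=r_n(1-\langle x^*,h_n\rangle)\to0,$$

and (3.3) follows because $x_n\to x$. Finally, if $p>1$, then $r_n$ tends to $(L/p)^{1/(p-1)}$, and so does $\|x-z_n\|$. ∎

We can now prove the theorem of Peng, Li and Yao.

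**Theorem 3.1.** *Let $Z$ be a nonempty, closed, relatively weakly compact subset of $X$, let $J:Z\to\mathbb R$ be upper semicontinuous and bounded above, and let $p\ge1$. Assume that $X$ is Kadec w.r.t. $Z$ in the sense of Definition 2.1.*

(i) *The points $x\in X$ for which $\max_J(x,Z)$ is generalized well-posed form a dense $G_\delta$-subset of $X$.*

(ii) *If, in addition, $p>1$ and $X$ is $J$-strictly convex w.r.t. $Z$, then the points $x\in X$ for which $\max_J(x,Z)$ is well-posed form a dense $G_\delta$-subset of $X$.*

*Proof.* The set $Z$ is bounded, so both lemmas apply. By Lemma 3.1 and Baire's theorem, it is enough to show, for each $\varepsilon>0$, that $G_\varepsilon$ is dense in case (i) and that $H_\varepsilon$ is dense in case (ii).

(i). We first claim that every sequence $\{z_n\}$ as in (3.2) is relatively compact. Take $x$ and $x^*$ from Lemma 3.2. By Proposition 2.2, any subsequence of $\{z_n\}$ has a further subsequence $\{z_{n_k}\}$ converging weakly to some $z\in X$. The weak lower semicontinuity of the norm and (3.3) give

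$$\|x-z\|\le\lim_{k\to\infty}\|x-z_{n_k}\|=\langle x^*,x-z\rangle\le\|x-z\|.$$

Hence $z_{n_k}\to z$ by the Kadec property, which proves the claim.

Suppose that $G_\varepsilon$ is not dense. Then it misses a ball $\mathbf B(y,2^{1-N})$ for some $y\in X$ and $N\in\mathbb N$. Put $x_N=y$. Given $x_n\notin G_\varepsilon$, we can choose

$$z_n\in M(x_n,4^{-n})\setminus\bigcup_{N\le i<n}\mathbf U(z_i,\varepsilon).$$

Define $h_n$ and $x_{n+1}$ by (3.2), taking any unit vector for $h_n$ if $x_n=z_n$. Then $\|x_{n+1}-y\|\le\sum_{i=N}^n2^{-i}<2^{1-N}$, so $x_{n+1}\notin G_\varepsilon$ and the construction continues. The points $z_n$ are at mutual distances at least $\varepsilon$, which contradicts the claim.

(ii). We show that every sequence $\{z_n\}$ as in (3.2) now converges. By the claim in (i), it suffices to prove that any two cluster points $z,z'$ coincide. Take $x$ and $x^*$ from Lemma 3.2. Since $p>1$, the limit $r=\lim_n\|x-z_n\|$ exists, and (3.3) gives

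$$\|x-z\|=\|x-z'\|=r=\langle x^*,x-z\rangle=\langle x^*,x-z'\rangle.$$

As $\|x^*\|\le1$, this implies $\|(x-z)+(x-z')\|=2r$. Both $z$ and $z'$ are cluster points of a maximizing sequence, so they solve $\max_J(x,Z)$, and therefore $J(z)=f(x)-r^p=J(z')$. By $J$-strict convexity, $z=z'$.

If $H_\varepsilon$ missed a ball $\mathbf B(y,2^{1-N})$, we could repeat the construction in (i), this time choosing

$$z_n\in M(x_n,4^{-n})\setminus\mathbf U(z_{n-1},\varepsilon)\quad\text{for }n>N.$$

This would produce a divergent sequence $\{z_n\}$ satisfying (3.2), which is impossible. Hence $H_\varepsilon$ is dense. ∎

In particular, we recover [9, Corollary 3.1].

**Corollary 3.1.** *Let $Z$, $J$ and $p$ be as in Theorem 3.1. If $X$ is a Kadec space, then conclusion* (i) *holds. If $X$ is also strictly convex and $p>1$, then conclusion* (ii) *holds.*
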